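\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fixed-time Convergence in Discrete-time Optimization: Existence of $n$-step Momentum Schedules for Differentiable Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flows with a suitable scalar gain can reach a minimum point within a time that is independent of the initial condition. This paper asks whether an explicit iteration can do the same, exactly. It is first shown that a nonnegative scalar gain is not always enough. On a smooth nonconvex Polyak--{\L}ojasiewicz function of three variables, the continuous-time design converges in fixed time, while the number of discrete steps is unbounded over initial points, however the gains are chosen. One momentum term removes this obstruction. For every differentiable convex function on $\R^n$ that has a minimum point, and for every initial point, there exist positive step sizes and real momentum coefficients with which the heavy-ball method reaches a minimum point in at most $n$ steps. The bound $n$ is optimal. If the set of minimum points is bounded, all steps can be exact line searches, so the $n$-step termination of the conjugate gradient method remains attainable without any quadratic structure. The result is extended to continuous strongly monotone equations, and to stationary points of nonconvex functions whose gradient points outward at infinity. These are existence theorems, proved by topology. The coefficients depend on the function and the initial point, the momentum may be negative, and no rule for computing them from gradient samples is claimed.
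\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{radient} methods (GMs) are usually accelerated in one of two ways. The first changes only the step size. Carefully designed schedules and adaptive rules improve the classical rates on smooth convex functions \cite{silver,divil}, and give local, nearly linear convergence under fourth-order growth \cite{ddj}. The second adds a multiple of the previous displacement, as in the heavy-ball method \cite{polyak} and the conjugate gradient (CG) method \cite{hs,fr}. On general convex functions, the guarantees for both kinds of method are about approaching a minimum point, not about arriving at one.

From the viewpoint of control, the step size and the momentum coefficient are the inputs of a discrete-time system. This viewpoint identifies CG on quadratic functions as a momentum method with optimally tuned inputs \cite{bhaya}. Recently, \cite{mudrik} formulated first-order optimization over the span of the observed gradients as a minimum-time control problem, in which the exact reaching time on a quadratic function is the dimension of a Krylov space. The most basic question for such a system is deadbeat controllability: can the state be brought exactly to a minimum point, and in how many steps?

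In continuous time, exact arrival is well understood. Normalizing the gradient gives finite-time convergence \cite{cortes,romero}. Fixed-time stability \cite{polyakov} asks in addition that the arrival time be bounded over all initial conditions, and it is achieved under the Polyak--{\L}ojasiewicz (PL) inequality in \cite{garg}. Chen, Wei and Chen \cite{cwc} obtain fixed-time convergence on smooth strongly convex functions from a dynamic gain,
\begin{equation}\label{flow}
\dot x=-\theta\frac{\nabla f(x)}{\|\nabla f(x)\|^{\alpha}},\qquad
\dot\theta=-\lambda\theta+\rho\|\nabla f(x)\|^{\alpha}.
\end{equation}
They close with two problems: to remove strong convexity, and to find discrete forms of such methods. Existing discretizations of fixed-time systems rely on implicit steps \cite{peb} or guarantee arrival in a neighborhood of the solution \cite{gbgb}.

The classical example of fixed-time convergence in discrete time is the theorem of Hestenes and Stiefel \cite{hs}: CG minimizes a strongly convex quadratic function on $\R^n$ in at most $n$ steps. It has been extended to special families, such as nonlinear scalings of quadratics \cite{bkk} and conic functions \cite{gn}. For general smooth strongly convex functions, its usual substitute is $n$-step quadratic convergence of restarted CG \cite{cohen}. If all past directions may be stored, as in supermemory methods \cite{cl}, then $n$-step termination is elementary, because minimizing over their span makes the gradients mutually orthogonal. A momentum method stores only one direction. Short recurrences cannot in general maintain such orthogonality, even for nonsymmetric linear systems \cite{fm}.

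In this paper, $n$-step termination is shown to survive the loss of orthogonality. For every differentiable convex function with a minimum point, and every initial point, some choice of coefficients makes the momentum method terminate within $n$ steps (Theorems \ref{thm2} and \ref{thm4}). Neither strong convexity nor a Lipschitz gradient is needed. The idea is to consider all choices of the coefficients at once. Each step makes the resulting family of search lines topologically nontrivial in one more dimension. Unless a minimum point has already been met, the lines available at step $n$ therefore cover the whole space. The argument does not use a potential, so it also applies to more general vector fields (Theorem \ref{thm3}). It covers a nonconvex PL function on $\R^3$ for which no nonnegative scalar gain gives fixed-time convergence (Theorem \ref{thm1}). The two problems of \cite{cwc} are thus answered together, at the level of controllability and with momentum allowed.

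Section \ref{sec2} introduces the iterations and the topological lemmas. The limit of scalar-gain GMs is established in Section \ref{sec3}. Section \ref{sec4} proves fixed-time convergence with momentum, first for strictly convex functions and then in general. Conclusions are drawn in Section \ref{sec5}.

\textbf{Notations:} The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. A \emph{line} $\ell$ is a one-dimensional linear subspace of $\R^n$, and $P_\ell$ is the orthogonal projection onto it. The set of lines carries the usual compact topology of real projective space. The span of a vector $g$ is $\R g$.

\section{Preliminaries}\label{sec2}
A forward Euler step of (\ref{flow}) with $\theta\ge0$ is a step of the \emph{scalar-gain GM}
\begin{equation}\label{gd}
x_{k+1}=x_k-h_k\nabla f(x_k),\qquad h_k\ge0,
\end{equation}
whatever the gain law and the sampling period. For a map $F:\R^n\to\R^n$, the \emph{momentum method} is
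\begin{equation}\label{hb}
x_{k+1}=x_k-h_kF(x_k)+\beta_k(x_k-x_{k-1}),
\end{equation}
where $x_{-1}=x_0$ and $h_k,\beta_k\in\R$. In optimization, $F=\nabla f$.

\begin{definition}
A set is \emph{reachable in finite time} by (\ref{gd}) or (\ref{hb}) if, for every $x_0$, some choice of the coefficients puts an iterate in the set. It is \emph{reachable in fixed time} if the number of steps can be bounded independently of $x_0$.
\end{definition}

A second map $G:\R^n\to\R^n$ will specify where each step ends, through the condition
\begin{equation}\label{ls}
\ip{G(x_{k+1})}{x_{k+1}-x_k}=0.
\end{equation}
For a convex $f$, a nonzero step and $G=\nabla f$, this is exact line search. The two maps are required to satisfy
\begin{equation}\label{A1}
\ip{F(x)}{G(x)}>0\quad\text{whenever }F(x)\ne0.
\end{equation}
Recall that $G$ is \emph{monotone} if $\ip{G(x)-G(y)}{x-y}\ge0$ for all $x,y$. It is \emph{strongly monotone} if this product is at least $\mu\|x-y\|^2$ for some $\mu>0$.

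\begin{definition}\label{chain}
Fix $F$, $G$ and $x_0$, and put $\ell_{-1}=\{0\}$. A \emph{chain of length $m\ge0$} is a sequence $x_0,\ell_0,x_1,\dots,\ell_{m-1},x_m$ of points and lines such that, for $0\le k<m$,
\begin{gather}
\ell_k\subset\ell_{k-1}+\R F(x_k),\qquad x_{k+1}\in x_k+\ell_k,\label{C1}\\
G(x_{k+1})\perp\ell_k.\label{C2}
\end{gather}
\end{definition}

Unlike (\ref{hb}), a chain remembers its direction after a step of length zero. The next lemma shows that this makes no difference for termination.

\begin{lemma}\label{lem1}
Assume (\ref{A1}). A chain of least length among those ending at a zero of $F$ satisfies (\ref{hb}) and (\ref{ls}), with $x_{k+1}\ne x_k$ and $h_k\ne0$ at every step. If $G$ is monotone, then $h_k>0$.
\end{lemma}
\begin{proof}
Suppose that $x_{k+1}=x_k$. The next line, if there is one, satisfies
\[
\ell_{k+1}\subset\ell_k+\R F(x_k)\subset\ell_{k-1}+\R F(x_k).
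\]
Deleting $\ell_k$ and $x_{k+1}$ then gives a shorter chain with the same end. If $\ell_k=\ell_{k-1}$, deleting $x_k$ and $\ell_k$ does the same. Hence neither case occurs.

Each $\ell_k$ is therefore spanned by $x_{k+1}-x_k$. Now (\ref{C1}) gives (\ref{hb}), where $h_k\ne0$ because $\ell_k\ne\ell_{k-1}$, and (\ref{C2}) gives (\ref{ls}). If $G$ is monotone, applying (\ref{ls}) at two consecutive steps yields
\begin{align*}
-h_k\ip{G(x_k)}{F(x_k)}&=\ip{G(x_k)}{x_{k+1}-x_k}\\
&\le\ip{G(x_{k+1})}{x_{k+1}-x_k}=0.
\end{align*}
By minimality $F(x_k)\ne0$, so (\ref{A1}) gives $h_k>0$.
\end{proof}

The following textbook facts will be used; see \cite[Ch.~17]{husemoller} and \cite[Sec.~3.2]{hatcher}. All spaces are metrizable, and $H^*$ denotes singular cohomology with coefficients in $\mathbb Z_2$. A class and its pullbacks are denoted by the same letter.
\begin{itemize}
\item[(T1)] A real vector bundle $E$ over $X$ has Stiefel--Whitney classes $w_i(E)\in H^i(X)$. They commute with pullback and vanish when $i$ exceeds the rank. The total class $w=1+w_1+\cdots$ equals $1$ for a trivial bundle, and $w(E\oplus E')=w(E)w(E')$.
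\item[(T2)] Let $E$ have rank two, and let $\mathbb P(E)$ be the space of lines in its fibers. Let $v$ be the first class of the tautological line bundle over $\mathbb P(E)$. Every class in $H^*(\mathbb P(E))$ is uniquely of the form $a+bv$ with $a,b\in H^*(X)$, and $v^2=w_1(E)v+w_2(E)$.
\item[(T3)] If a space is the union of two open sets, and two classes vanish on the first and the second set respectively, then their product is zero.
\end{itemize}

\begin{definition}
A \emph{line family} on $X$ is a continuous assignment $\xi\mapsto\ell(\xi)$ of a line in $\R^n$ to each $\xi\in X$, regarded as a line bundle. It has \emph{height at least $m$} if $w_1(\ell)^m\ne0$. For $m=0$, this means that $X$ is nonempty.
\end{definition}

By (T1), a family that has height at least $m$ on a subset of $X$ has height at least $m$ on $X$. The next three lemmas say that a high family hits every target, that momentum raises the height, and that line search does not lower it. They are standard in substance. Iterating Lemma \ref{lem3} produces a real Bott tower \cite{km}, and Lemma \ref{lem4} is a one-dimensional case of the transfer principle for fiberwise fixed points \cite{dold}.

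\begin{lemma}\label{lem2}
If $\ell$ has height at least $n-1$ on $X$, then for every continuous $s:X\to\R^n$ there is $\xi\in X$ with $s(\xi)\in\ell(\xi)$.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. Let $n\ge2$ and $u=w_1(\ell)$. Since $\ell\oplus\ell^\perp$ is trivial, (T1) gives $w_{n-1}(\ell^\perp)=u^{n-1}\ne0$. If $s(\xi)\notin\ell(\xi)$ for all $\xi$, then $s-P_\ell s$ is a nowhere vanishing section of $\ell^\perp$. This bundle of rank $n-1$ then splits off a trivial line bundle. Hence $w_{n-1}(\ell^\perp)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem3}
Let $\ell$ have height at least $m$ on $X$, and let $g:X\to\R^n$ be continuous with $g(\xi)\notin\ell(\xi)$ for all $\xi$. Then the family $\ell'$ has height at least $m+1$ on
\[
Y=\{(\xi,\ell'):\ \ell'\text{ is a line in }\ell(\xi)+\R g(\xi)\}.
\]
\end{lemma}
\begin{proof}
The map $(e,s)\mapsto e+sg$ identifies $Y$ with $\mathbb P(\ell\oplus\R)$, and $\ell'$ with the tautological bundle. Put $u=w_1(\ell)$ and $v=w_1(\ell')$. By (T1) and (T2), $v^2=uv$. Thus $v^{m+1}=u^mv$, which is nonzero by the uniqueness in (T2).
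\end{proof}

\begin{lemma}\label{lem4}
Let $\ell$ have height at least $m$ on $X$, and let $E=\{(\xi,e):e\in\ell(\xi)\}$. Let $\phi:E\to\R^n$ be continuous with $\phi(\xi,e)\in\ell(\xi)$. Suppose that, for some $R>0$,
\[
\ip{\phi(\xi,e)}{e}>0\quad\text{whenever }\|e\|\ge R.
\]
Then $(\xi,e)\mapsto\ell(\xi)$ has height at least $m$ on every open set $V\subset E$ containing the zero set $Z$ of $\phi$.
\end{lemma}
\begin{proof}
Interpolate between $\phi(\xi,e)$ and $e$ on $R\le\|e\|\le R+1$. This leaves $Z$ unchanged, so one may assume $\phi(\xi,e)=e$ for $\|e\|\ge R+1$.

Embed $E$ as an open subset of $Y=\mathbb P(\ell\oplus\R)$ by sending $e$ to the line through $(e,1)$. Since $\|e\|<R$ on $Z$, the set $Z$ is closed in $Y$. Define a map from the tautological bundle to the pullback of $\ell$ by
\[
(e,s)\mapsto
\begin{cases}
s\,\phi(\xi,e/s),&s\ne0,\\
e,&\|e\|>(R+1)|s|.
\end{cases}
\]
The two formulas apply over open sets that cover $Y$. They agree on the overlap and extend linearly to each fiber. They therefore define a bundle map, which is an isomorphism over $Y\setminus Z$. With $u=w_1(\ell)$ and $v$ as in (T2), it follows that $u+v$ vanishes on $Y\setminus Z$.

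If $u^m$ vanished on $V$, then (T3) would give $u^{m+1}+u^mv=0$ on $Y$. By (T2), $u^m$ would vanish on $X$, contrary to the assumption.
\end{proof}

\section{Limit of scalar-gain GM}\label{sec3}
Consider first the direct discretization (\ref{gd}). The following theorem shows that it can lose fixed-time convergence even when the gains are chosen with full knowledge of the function.

\begin{theorem}\label{thm1}
There is a nonconvex function $f\in C^\infty(\R^3)$ with $f(0)=0$ and
\begin{equation}\label{pl}
\ip{\nabla f(x)}{x}\ge2f(x)\ge2\|x\|^2,\quad \|\nabla f(x)\|^2\ge4f(x),
\end{equation}
whose minimum point is reachable by (\ref{gd}) in finite time but not in fixed time. More precisely, for every integer $N\ge0$ there is $x_0$ with $\|x_0\|\le e^{14+5N}$ such that every choice of nonnegative gains gives $\|x_k\|\ge1$ for all $k\le N$.
\end{theorem}
\begin{proof}
The function contains a helical ramp that traps the iterates. Use cylindrical coordinates $x=(r\cos\varphi,r\sin\varphi,z)$, and for $r,z>0$ put
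\[
\zeta=z/r,\qquad \omega=\varphi-\tfrac12\ln\zeta.
\]
Let $\Omega$ be the open set of points with $0<\zeta<e^{-11}$ for which some determination of $\varphi$ gives $-\pi/2<\omega<3\pi/2$. This determination is unique, and it makes $\varphi$ and $\omega$ smooth on $\Omega$. Define
\[
\Phi=r^2e^{-2\varphi}-rz\quad\text{on }\Omega.
\]
Since $e^{-2\varphi}=e^{-2\omega}/\zeta>e^{11-3\pi}>4$, one has $\Phi\ge\|x\|^2$.

Choose smooth functions $\chi_1,\chi_2,\chi_3:\R\to[0,1]$ such that
\begin{itemize}
\item $\chi_1=1$ on $[0,\pi]$, and $\chi_1$ has compact support in $(-\pi/2,3\pi/2)$;
\item $\chi_2=1$ on $(-\infty,e^{-13}]$ and $\chi_2=0$ on $[e^{-12},\infty)$;
\item $\chi_3$ is nondecreasing, $\chi_3=0$ on $(-\infty,1/2]$ and $\chi_3=1$ on $[1,\infty)$.
\end{itemize}
Set
\begin{equation}\label{ramp}
f(x)=\|x\|^2+\chi_1(\omega)\chi_2(\zeta)\chi_3(z)\bigl(\Phi-\|x\|^2\bigr),
\end{equation}
where the second term is zero outside $\Omega$. That term is nonnegative, and it is supported in a closed subset of $\R^3$ contained in $\Omega$. Hence $f$ is smooth and $f\ge\|x\|^2$.

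The functions $\omega$ and $\zeta$ are homogeneous of degree zero, $\Phi$ is homogeneous of degree two, and $\chi_3'\ge0$. Euler's identity gives $\ip{\nabla f}{x}\ge2f$. For $x\ne0$ it follows that $\|\nabla f\|\ge2f/\|x\|\ge2\sqrt f$, which proves (\ref{pl}).

On the ball of radius $\|x_0\|$ one has $\|\nabla f(x)\|\le C\|x\|$ for some $C$, and so
\[
\|x-h\nabla f(x)\|^2\le(1-4h+C^2h^2)\|x\|^2.
\]
A small constant gain thus leads into the ball $\|x\|<1/2$. There $f=\|x\|^2$, and the gain $1/2$ leads to the origin. This proves reachability in finite time.

For the lower bound, consider the ramp
\[
S=\{x\in\Omega:\ 0\le\omega\le\pi,\ \zeta\le e^{-13},\ z\ge1\}.
\]
On $S$, the cutoffs equal one and their derivatives vanish. In the cylindrical frame $(e_r,e_\varphi,e_z)$,
\[
-\nabla f=2re^{-2\varphi}\bigl(-c\,e_r+e_\varphi+\tfrac12e^{2\varphi}e_z\bigr),
\]
where $c=1-\frac12\zeta e^{2\varphi}\in(0,1)$.

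Let $x^+=x-h\nabla f(x)$ with $x\in S$ and $h\ge0$, and put $\tau=2he^{-2\varphi}$. The step turns the polar angle by some $t\in[0,\pi)$, where
\begin{gather*}
r^+\cos t=r(1-c\tau),\qquad r^+\sin t=r\tau,\\
z^+=z+\tfrac12r\tau e^{2\varphi}\ge1.
\end{gather*}
Thus $\cos t+c\sin t=r/r^+>0$, which forces $t<3\pi/4$.

Put $\varphi^+=\varphi+t$ and $q=e^{-2\omega}=\zeta e^{-2\varphi}\in[e^{-2\pi},1]$. For $q^+=\zeta^+e^{-2\varphi^+}$, the relations above give
\[
e^{2t}q^+=q(\cos t+c\sin t)+\tfrac12\sin t=:B.
\]
On the one hand, $B\le1+\frac32t\le e^{2t}$. On the other hand, $B\ge e^{2t-2\pi}$, as two cases show.
\begin{itemize}
\item For $t\le\pi/2$, one has $B\ge e^{-2\pi}\cos t+\frac12\sin t$. This concave function dominates the convex function $e^{2t-2\pi}$ at $0$ and at $\pi/2$, and hence in between.
\item For $\pi/2\le t<3\pi/4$, one has $B\ge\frac12\sin t>0.35>e^{-\pi/2}>e^{2t-2\pi}$.
\end{itemize}
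Consequently $q^+\in[e^{-2\pi},1]$, that is, $0\le\omega^+\le\pi$. In particular $\zeta^+\le e^{2\varphi^+}$, so $x^+\in S$ whenever $2\varphi^+\le-13$.

Start from $z_0=1$, $r_0=e^{13+5N}$ and $\varphi_0=-\frac12\ln r_0$. This point lies in $S$. Each step increases $2\varphi$ by less than $3\pi/2<5$. By induction, $x_0,\dots,x_N$ all lie in $S$, where $\|x\|\ge1$.

Finally, $f$ is not convex. On the vertical line through $x_0$, its values at $z=0$, $1$ and $r_0$ are $r_0^2$, $r_0^3-r_0$ and $2r_0^2$, and the middle value is the largest.
\end{proof}

\begin{remark}
Theorem \ref{thm1} calls for three comments.
\begin{itemize}
\item The loss is caused by discretization. Take $\alpha=1$, $\lambda=0$ and $\theta(0)=0$ in (\ref{flow}). Then $\frac12\theta^2+\rho f$ is conserved, and $s=\sqrt f$ satisfies $\dot s\le-\theta=-\sqrt{2\rho(s(0)^2-s^2)}$ by (\ref{pl}). Since $\theta>0$ for $t>0$, the flow reaches the origin within time $\pi/\sqrt{8\rho}$ from every $x(0)\ne0$.
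\item The gradient of (\ref{ramp}) is only locally Lipschitz. For a given $N$, multiply the second term by a further cutoff in $\zeta$ that vanishes near zero and equals one for $\zeta\ge e^{-2\pi}/r_0$. By homogeneity the Hessian becomes bounded, while (\ref{pl}) and the first $N$ steps are unaffected. So no bound in terms of the dimension alone holds for functions with (\ref{pl}) and a globally Lipschitz gradient either.
\item The theorem makes no claim about convex functions or about negative gains.
\end{itemize}
\end{remark}

\section{Design of fixed-time GM}\label{sec4}
In (\ref{flow}), the additional state is a scalar and changes only the length of the step. In this section, the additional state is the previous displacement.

\subsection{Second-order design}
Consider (\ref{hb}) with $F=\nabla f$ and exact line search. When $h_k>0$, it is the nonlinear CG method
\begin{equation}\label{cg}
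\left\{
\begin{array}{l}
d_k=-\nabla f(x_k)+\gamma_kd_{k-1},\quad d_{-1}=0,\\[2pt]
x_{k+1}=x_k+h_kd_k,\\[2pt]
h_k\in\arg\min_{h\in\R}f(x_k+hd_k),
\end{array}
\right.
\end{equation}
where $\gamma_k=\beta_kh_{k-1}/h_k$ for $k\ge1$. The first $n$ steps have $n-1$ free coefficients. Requiring the last search line to pass through a given point imposes $n-1$ equations. The next theorem shows that a real solution always exists, unless termination is possible earlier.

\begin{theorem}\label{thm2}
Let $f:\R^n\to\R$ be differentiable and strictly convex, with minimum point $x^*$. For every $x_0$ there are real coefficients $\gamma_k$ with which (\ref{cg}) has positive step sizes and reaches $x^*$ in at most $n$ steps.
\end{theorem}
\begin{proof}
The function $f$ is continuously differentiable and has compact sublevel sets. On each affine line $x+\ell$ it has exactly one stationary point $M(x,\ell)$, which is its minimum point there. The map $M$ is continuous. Indeed, if $(x^j,\ell^j)\to(x,\ell)$, then the points $M(x^j,\ell^j)$ stay in a sublevel set, and each of their limit points is stationary on $x+\ell$.

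Take $F=G=\nabla f$. By Lemma \ref{lem1}, it suffices to find a chain of length at most $n$ that ends at $x^*$. Suppose that no chain of length less than $n$ does so.

For $0\le m\le n-1$, let $K_m$ be the space of pairs consisting of a chain of length $m$ and a line
\[
\ell_m\subset\ell_{m-1}+\R\nabla f(x_m).
\]
We claim that $\ell_m$ has height at least $m$ on $K_m$.

The space $K_0$ is a single point, so the claim holds for $m=0$. Suppose that it holds for some $m\le n-2$. The point $x_{m+1}=M(x_m,\ell_m)$ is a continuous function on $K_m$. The vector $g=\nabla f(x_{m+1})$ is orthogonal to $\ell_m$, and it is nonzero because $x_{m+1}$ ends a chain of length less than $n$. Thus $g\notin\ell_m$. The space $Y$ that Lemma \ref{lem3} builds from $K_m$, $\ell_m$ and $g$ is $K_{m+1}$, and the claim follows.

Now apply Lemma \ref{lem2} on $K_{n-1}$ with $s=x^*-x_{n-1}$. It gives an element with $x^*\in x_{n-1}+\ell_{n-1}$. Since $\nabla f(x^*)=0$, appending $x_n=x^*$ yields the required chain.
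\end{proof}

\begin{remark}\label{re2}
The bound and the mechanism can both be seen directly.
\begin{itemize}
\item The bound $n$ is optimal, even for methods that may use all past gradients. Take $f(x)=\frac12\ip{Ax}{x}$ with $A=\mathrm{diag}(1,\dots,n)$ and $x_0=(1,\dots,1)$. Every such method has $x_k=p(A)x_0$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. For $x_k=0$, this polynomial must have $n$ distinct roots.
\item For $n=3$, the proof reduces to the intermediate value theorem. If $x_1\ne x^*$, put
\[
d(\psi)=\cos\psi\,\nabla f(x_0)+\sin\psi\,\nabla f(x_1)
\]
and $x_2(\psi)=M(x_1,\R d(\psi))$. Replacing $\psi$ by $\psi+\pi$ reverses $d$ and preserves $x_2$. Hence $\det[d,\nabla f(x_2),x^*-x_2]$ changes sign and has a zero. At that zero, either $x_2=x^*$ or one more step reaches $x^*$.
\end{itemize}
\end{remark}

\begin{example}\label{ex1}
Negative momentum cannot be excluded from Theorem \ref{thm2}. The function
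\[
f(a,b)=\tfrac12(a-b)^2+\tfrac12b^2+\tfrac52\max\{0,-a-b-1\}^2
\]
is strongly convex, has a Lipschitz gradient, and is minimized at the origin. At $x_0=(-3,1)$ its gradient is $(-9,0)$. Exact line search gives $x_1=(1,1)$, where the gradient is $(0,1)$. Then $x_2=(1+4\beta_1,\,1-h_1)$, so two-step termination requires $h_1=1$ and $\beta_1=-1/4$.
\end{example}

\subsection{General design}
Without strict convexity, the line search may have many solutions and no continuous selection. Lemma \ref{lem4} allows all of them to be kept at once. The following condition says that $G$ points outward at infinity: for every $r>0$ there is $R>0$ such that
\begin{equation}\label{A2}
\ip{G(x)}{x-y}>0\quad\text{if }\|y\|\le r\text{ and }\|x\|\ge R.
\end{equation}
A continuous $G$ with this property has a zero, by Brouwer's theorem and the case $y=0$. Under (\ref{A1}), every zero of $G$ is a zero of $F$.

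\begin{theorem}\label{thm3}
Let $F,G:\R^n\to\R^n$ be continuous and satisfy (\ref{A1}) and (\ref{A2}). For every $x_0$, at least one of the following holds for the iteration (\ref{hb}) subject to (\ref{ls}):
\begin{itemize}
\item[(i)] some zero of $F$ can be reached in fewer than $n$ steps;
\item[(ii)] every zero of $G$ can be reached in $n$ steps.
\end{itemize}
In particular, a zero of $F$ can always be reached in at most $n$ steps. All steps can be taken nonzero, and with $h_k>0$ if $G$ is monotone.
\end{theorem}
\begin{proof}
If some chain of length less than $n$ ends at a zero of $F$, then Lemma \ref{lem1} gives (i). Suppose that none does, and let $x^*$ be a zero of $G$. It suffices to find a chain of length $n$ ending at $x^*$, since Lemma \ref{lem1} then applies to that chain.

Define spaces $Y_m$ of sequences $(x_0,\ell_0,\dots,x_m,\ell_m)$ on which (\ref{C2}) is not imposed. Let $Y_0$ be the single point $(x_0,\R F(x_0))$. Given $Y_m$, put
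\[
E_m=\{(\xi,e):\ \xi\in Y_m,\ e\in\ell_m\},
\]
and write $x_{m+1}=x_m+e$. Let $U_m\subset E_m$ be the open set on which $F(x_{m+1})\notin\ell_m$. Let $Y_{m+1}$ consist of the elements of $U_m$ together with a line
\[
\ell_{m+1}\subset\ell_m+\R F(x_{m+1}).
\]
Finally, let $K_m\subset Y_m$ consist of the sequences satisfying (\ref{C2}) for all $k<m$.

We claim that, for $0\le m\le n-1$, the set $K_m$ is compact and $\ell_m$ has height at least $m$ on every open neighborhood of $K_m$ in $Y_m$. This is clear for $m=0$. Assume it for some $m\le n-2$.

\emph{Step 1: line search.} On $E_m$ define
\[
\phi(\xi,e)=P_{\ell_m}G(x_m+e).
\]
Choose $r$ so that the open set $W_0=\{\xi\in Y_m:\|x_m\|<r\}$ contains $K_m$, and take $R$ from (\ref{A2}). For $\xi\in W_0$ and $\|e\|\ge R+r$,
\begin{equation}\label{out}
\ip{\phi(\xi,e)}{e}=\ip{G(x_{m+1})}{x_{m+1}-x_m}>0.
\end{equation}
Let $Z$ be the zero set of $\phi$ over $W_0$. By (\ref{out}), it is a closed subset of the product of $W_0$ and a compact ball. The projection $p:Z\to W_0$ is therefore a closed map, and $C=p^{-1}(K_m)$ is compact.

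The elements of $C$ are chains of length $m+1<n$, so $F(x_{m+1})\ne0$ on $C$. Since $G(x_{m+1})\perp\ell_m$ there, (\ref{A1}) gives $F(x_{m+1})\notin\ell_m$. Thus $C\subset U_m$.

Let $V$ be any open set with $C\subset V\subset U_m$. Then
\[
W=W_0\setminus p(Z\setminus V)
\]
is an open neighborhood of $K_m$, and all zeros of $\phi$ over $W$ lie in $V$. By the induction hypothesis, $\ell_m$ has height at least $m$ on $W$. By (\ref{out}) and Lemma \ref{lem4}, it has height at least $m$ on the part of $V$ over $W$, and hence on $V$.

\emph{Step 2: momentum.} The projection $Y_{m+1}\to U_m$ is a circle bundle, and $K_{m+1}$ is the preimage of $C$. So $K_{m+1}$ is compact. This projection is also a closed map. Every open neighborhood of $K_{m+1}$ therefore contains the preimage of some $V$ as in Step 1. On that preimage, $\ell_{m+1}$ has height at least $m+1$, by Lemma \ref{lem3} with $g=F(x_{m+1})$. This proves the claim.

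\emph{Step 3: the last step.} Consider the open set
\[
O=\{\xi\in Y_{n-1}:\ x^*-x_{n-1}\notin\ell_{n-1}\}.
\]
By Lemma \ref{lem2}, $\ell_{n-1}$ cannot have height at least $n-1$ on $O$. By the claim, $O$ does not contain $K_{n-1}$. Some element of $K_{n-1}$ thus satisfies $x^*\in x_{n-1}+\ell_{n-1}$. Appending $x_n=x^*$ gives the required chain.
\end{proof}

Different choices of $G$ give the following fixed-time results.

\begin{theorem}\label{thm4}
In each of the following cases, and for every $x_0\in\R^n$, there are coefficients for which (\ref{hb}) has the stated behavior. In (a), (b) and (d), $F=\nabla f$.
\begin{itemize}
\item[(a)] Let $f$ be differentiable and convex, with a nonempty bounded set of minimum points. A minimum point is reached in at most $n$ steps. Every step has $h_k>0$ and is an exact line search.
\item[(b)] Let $f$ be differentiable and convex, with a minimum point $x^*$. A minimum point is reached in at most $n$ steps. Every step has $h_k>0$ and decreases $\|x_k-x^*\|$. The same holds, with a stationary point as the end, for every $C^1$ function such that $\ip{\nabla f(x)}{x-x^*}>0$ whenever $\nabla f(x)\ne0$.
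\item[(c)] Let $F$ be continuous and strongly monotone. Its zero is reached in at most $n$ steps, with $h_k>0$.
\item[(d)] Let $f$ be $C^1$, and let $G=\nabla f$ satisfy (\ref{A2}). Either a stationary point is reached in fewer than $n$ steps, or a global minimum point is reached in $n$ steps. Here $h_k$ may be negative and $f(x_k)$ need not decrease.
\end{itemize}
\end{theorem}
\begin{proof}
In (a), (c) and (d), take $G=F$, so that (\ref{A1}) holds. Recall that a differentiable convex function has a continuous and monotone gradient.

In case (a), $f(x)\to\infty$ as $\|x\|\to\infty$. Then (\ref{A2}) follows from $\ip{\nabla f(x)}{x-y}\ge f(x)-f(y)$, and Theorem \ref{thm3} applies.

In case (b), take $G(x)=x-x^*$, which is monotone and satisfies (\ref{A2}). Condition (\ref{A1}) is the stated inequality. For convex $f$, it follows from $\ip{\nabla f(x)}{x-x^*}\ge f(x)-f(x^*)$. Theorem \ref{thm3} applies, and (\ref{ls}) gives
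\[
\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2.
\]

In case (c), condition (\ref{A2}) follows from
\[
\ip{F(x)}{x-y}\ge\mu\|x-y\|^2-\|F(y)\|\,\|x-y\|.
\]

In case (d), $f$ increases along rays outside a large ball, so it has a global minimum point. That point is a zero of $G$, and the two alternatives are those of Theorem \ref{thm3}.
\end{proof}

\begin{remark}
The scope of Theorems \ref{thm3} and \ref{thm4} is as follows.
\begin{itemize}
\item Case (b) covers the function of Theorem \ref{thm1}. Three momentum steps suffice from every initial point, whereas the number of scalar-gain steps is unbounded.
\item Case (d) covers $f(x)=f_0(x)+\frac\mu2\|x\|^2$ for every $\mu>0$ and every $C^1$ function $f_0$ with bounded gradient.
\item In case (a), the coefficients can be given by a static feedback. Let $T(x_k,x_{k-1})$ be the least number of steps (\ref{hb}) that lead to a minimum point, with $h\ge0$ and without increasing $f$. Taking $\beta=0$ at the first step shows that $T\le n$. At each state, apply the first input of a shortest sequence, and use $h=\beta=0$ at minimum points. Then $T$ falls by one at each step until it vanishes, and sublevel sets of $f$ are invariant. The set of minimum points is thus fixed-time stable, with settling time at most $n$. No continuity of this feedback is claimed.
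\item The coefficients use global knowledge of $f$. This is unavoidable: even for $n=1$, no bounded number of value and gradient samples determines the exact minimum point of every smooth convex function. The theorems describe what the iteration can reach, and they do not conflict with oracle lower bounds \cite{ny}.
\end{itemize}
\end{remark}

\begin{example}
The saddle function $\frac12a^2+ab-\frac12b^2$ gives the strongly monotone map $F(a,b)=(a+b,\,b-a)$. For every real $h$,
\[
\|x-hF(x)\|^2=\bigl((1-h)^2+h^2\bigr)\|x\|^2\ge\tfrac12\|x\|^2.
\]
Without momentum, the saddle point is therefore never reached from $x_0\ne0$. With $h_0=1$, $h_1=1/2$ and $\beta_1=-1/2$, iteration (\ref{hb}) gives $x_2=0$ for every $x_0$, in agreement with Theorem \ref{thm4}(c).
\end{example}

\section{Conclusion}\label{sec5}
Fixed-time convergence has an exact counterpart in discrete time. With suitable coefficients, the momentum method minimizes every differentiable convex function on $\R^n$ that has a minimum point in at most $n$ steps, and quadratic functions already attain this bound. The proof replaces the conjugacy of the search directions by a topological property of the family of all search lines. A nonnegative scalar gain alone can fail to give any fixed bound, as a nonconvex PL function on $\R^3$ shows. Three questions are not settled here:
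\begin{itemize}
\item whether a bound linear in $n$ holds for convex functions when the momentum must be nonnegative;
\item whether, in general dimension, the scalar-gain GM admits any bound depending only on $n$ for convex functions;
\item how efficiently the terminating coefficients can be approximated from gradient samples.
\end{itemize}

\end{document}
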